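# On the price of memoryless policies in control from example datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a stochastic system, with linear constraints on its randomized policy, can reproduce Markovian example trajectories that may come from a different system. We measure similarity by the total variation distance between trajectory laws, which is the largest error in the probability of any event. This distance has no chain rule, and the best policy generally needs memory. We determine, up to universal constants, the worst-case cost of giving up that memory. If a history-dependent policy comes within $\varepsilon$ of the examples over a horizon $n$, then a memoryless policy obeying the same constraints comes within $460\,\varepsilon\sqrt{\min\{n,\ln(e/\varepsilon)\}}$. This holds on arbitrary standard Borel spaces, for bounded constraint functions. A two-state system shows that the order is sharp for every $n$ and every $\varepsilon\le1/8$. For finite spaces, we compute such a policy with polynomially many linear programs. We also give a finite-sample guarantee when the system can be probed at the state-input pairs recorded in the examples.

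## 1 Introduction

A desired behavior is often easier to demonstrate than to encode in a cost function. Gagliardi and Russo (2022) turned this observation into a design method for systems whose dynamics and actuation limits differ from those of the demonstrator. They minimize the Kullback-Leibler (KL) divergence between the closed loop trajectory law and the law of the examples. The chain rule for this divergence yields an explicit policy that is *memoryless*: it depends only on the time and the current state. They leave open the extension to other divergences.

The total variation distance is a natural candidate. It is at most $\varepsilon$ exactly when every specification on the trajectory holds in closed loop with the same probability as in the examples, up to $\varepsilon$. It also tolerates rare transitions that never occur in the examples, whereas these can drive the KL-optimal policy far from the demonstrated behavior (Remark 2). However, the chain rule is lost, and with it the reason for using state feedback. We ask whether memoryless policies remain adequate, and we find the sharp quantitative answer. We first review related work.

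**Probabilistic control design.** KL costs underlie fully probabilistic design (Kárný, 1996) and linearly solvable control (Todorov, 2009). Kungurtsev and Russo (2026) propose an iteration over memoryless policies for the Tsallis divergence, and Kataoka et al. (2026) relate Rényi divergence minimization to risk-sensitive control. In imitation learning, Foster et al. (2024) and Rohatgi et al. (2025) study trajectory matching in Hellinger distance, in the realizable and misspecified cases respectively. All these costs factorize over time. Passing from Hellinger distance to total variation by the standard inequalities loses a square root (Remark 2).

**Memory and total variation.** Derman and Strauch (1966) showed that a memoryless policy can reproduce the one-time marginals of any policy. Their construction does not preserve closeness of trajectory laws. Nonlinear criteria are usually handled by enlarging the state (Bäuerle and Rieder, 2014), which produces a controller with memory. Kiefer and Tang (2020) study the complexity of deciding whether memoryless strategies can make a total variation distance equal to $0$ or $1$. For two *given* laws, computing the distance is #P-hard already for products (Bhattacharyya et al., 2023). It can be approximated for products and Markov chains (Feng et al., 2024), and it has a constant-factor formula for products (Avital et al., 2026). These works do not bound the loss in total variation caused by discarding memory.

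### Contributions of this paper

Throughout, the examples are Markovian and the constraints are bounded linear functionals of the policy, imposed after every history. To the best of our knowledge, the following results are new:

- we show that any feasible policy at distance $\varepsilon$ from the examples can be converted into a feasible memoryless policy at distance $O(\varepsilon\sqrt{\min\{n,\ln(e/\varepsilon)\}})$. The constant is universal, and no mixing or absolute continuity assumption is needed. For finite, time-invariant, episodic problems, a stationary policy achieves $O(\varepsilon\sqrt{\ln(e/\varepsilon)})$;
- we prove a matching lower bound for all $n$ and all $\varepsilon\le 1/8$. Thus memory can help by an unbounded factor, but only of order $\sqrt{\ln(1/\varepsilon)}$;
- for finite spaces, we turn the conversion into an algorithm. We bound its error when it uses only example trajectories and one-step experiments at the recorded state-input pairs.

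The conversion is a *median rounding*. At each state, we draw three example histories leading to that state and follow the one with the median likelihood ratio.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the main theorem, Section 5 the algorithm and Section 6 the example that proves sharpness. Section 7 concludes. Auxiliary proofs are in the appendix.

## 2 Mathematical Preliminaries

All spaces are standard Borel. Probability density functions (pdfs) are taken with respect to fixed $\sigma$-finite measures, and conditional pdfs are jointly measurable. We write $a_+:=\max\{a,0\}$.

We use Doob's inequalities in the following form. If $(Y_j)_{j\le m}$ is a nonnegative martingale and $B=\{\max_jY_j>y\}$, then $y\,\mathbb P(B)\le\mathbb E[Y_m\mathbf 1_B]$. For a square-integrable martingale, $\mathbb E\max_jY_j^2\le4\,\mathbb EY_m^2$.

Our bounds involve the function
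$$\psi_n(t):=t\sqrt{\min\{n,\ln(e/t)\}},\qquad 0<t\le1,$$
with $\psi_n(0):=0$ and $\psi_n(t):=1$ for $t>1$. We allow $n=\infty$. This function is continuous, nondecreasing and concave, and $\psi_n(t)\ge\min\{t,1\}$.

### 2.1 The total variation distance

**Definition 1.** The total variation distance between pdfs $p$ and $q$ is
$$\mathcal D_{\rm TV}(p,q):=\int(q-p)_+=\tfrac12\int|p-q|=\sup_{0\le\varphi\le1}\big|\mathbb E_p[\varphi]-\mathbb E_q[\varphi]\big|.$$

Pinsker's inequality states that $2\mathcal D_{\rm TV}(p,q)^2\le\mathcal D_{\rm KL}(p\|q)$.

### 2.2 Three functionals of a distribution

Let $Z^1,Z^2,Z^3$ be independent, nonnegative, integrable variables with cumulative distribution function (cdf) $F$. Their median has cdf $\Phi(F)$, where $\Phi(v):=3v^2-2v^3$. Define
$$
\begin{aligned}
\mu(F)&:=\mathbb E\,{\rm med}(Z^1,Z^2,Z^3)=\int_0^\infty\big(1-\Phi(F(t))\big)\,dt,\\
\Gamma(F)&:=\tfrac12\mathbb E|Z^1-Z^2|=\int_0^\infty F(t)(1-F(t))\,dt,\\
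w(F)&:=\mathbb E\min\{|Z^1-1|,|Z^2-1|\}.
\end{aligned}
$$
The quantity $2\Gamma$ is the classical Gini mean difference. By the triangle inequality, $\Gamma(F)\le\mathbb E|Z^1-1|$.

**Property 1.** The following hold:

(i) $\int_0^\infty F^2(1-F)^2\,dt\le w(F)$;

(ii) $1-\mu(F)\le3\min\{w(F),\ \mathbb E(1-Z^1)_+\}$;

(iii) $w(F)\le\big(\mathbb E\sqrt{|Z^1-1|}\big)^2\le\mathbb E|Z^1-1|$.

*Proof.* We have
$$\int_0^1F^2+\int_1^\infty(1-F)^2=\mathbb E(1-\max\{Z^1,Z^2\})_++\mathbb E(\min\{Z^1,Z^2\}-1)_+\le w(F).$$
This gives (i). It also gives (ii), because $1-\mu(F)\le\int_0^1\Phi(F)\le3\int_0^1F^2$ and $\int_0^1F^2\le\int_0^1F=\mathbb E(1-Z^1)_+$. For (iii), use $\min\{a,b\}\le\sqrt{ab}$, independence and Jensen's inequality. $\square$

## 3 Formulation of the Control Problem

Let $x_k\in\mathcal X$ and $u_k\in\mathcal U$ be the state and the input at step $k=1,\dots,n$. Put $\Delta_k:=(u_k,x_k)$ and $\Delta^k:=(\Delta_1,\dots,\Delta_k)$. The initial state $x_0$ is fixed. Random initial conditions, possibly different for the two systems, can be represented by an extra first step.

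The examples have the Markovian pdf
$$g^n:=\prod_{k=1}^ng_k(u_k,x_k|x_{k-1}),$$
where $g_k$ combines the demonstrator's policy and dynamics. The system under control has transition pdfs $f_k(x_k|u_k,x_{k-1})$. A *policy* $\pi$ is a sequence of conditional pdfs $\pi_k(u_k|\Delta^{k-1})$, and its closed loop pdf is
$$f^n_\pi:=\prod_{k=1}^nf_k(x_k|u_k,x_{k-1})\,\pi_k(u_k|\Delta^{k-1}).$$
The policy is *memoryless* if each $\pi_k$ depends on the history only through $x_{k-1}$.

### 3.1 The control problem

For each $k$, let $h_{k,j}$ be finitely many bounded measurable functions on $\mathcal X\times\mathcal U$. Define
$$\mathcal P_k(x):=\Big\{\text{pdfs }p\text{ on }\mathcal U:\ \int h_{k,j}(x,u)\,p(u)\,du\le0\ \ \forall j\Big\}.$$
A policy is *feasible* if $\pi_k(\cdot|\Delta^{k-1})\in\mathcal P_k(x_{k-1})$ for every $k$ and every history.

**Assumption 1.** A feasible memoryless policy exists.

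**Problem 1.** Let $J(\pi):=\mathcal D_{\rm TV}(f^n_\pi,g^n)$ and
$$\varepsilon^*:=\inf_{\pi\text{ feasible}}J(\pi),\qquad \varepsilon^*_{\rm M}:=\inf_{\pi\text{ feasible, memoryless}}J(\pi).$$
Determine how large $\varepsilon^*_{\rm M}$ can be in terms of $\varepsilon^*$, and construct a memoryless policy that meets the bound.

**Remark 1.** The sets $\mathcal P_k(x)$ cover the equality and inequality constraints of Gagliardi and Russo (2022) whenever the constraint functions are bounded. They also cover one-step chance constraints on the state, since the probability that $x_k$ lies in a given set is linear in $\pi_k$.

**Remark 2.** Three familiar approaches fall short of the bound we prove.

(i) *Minimizing the KL divergence.* Take $n=1$ and no constraints. The demonstrator uses input $a$ with probability $1-\varepsilon$ and input $b$ otherwise, and always reaches state $0$. The controlled system has the same dynamics, except that $a$ leads to state $1$ with probability $\varepsilon$. Copying the demonstrator gives $J\le\varepsilon$. The only policy with finite KL cost always uses $b$, and it has $J=1-\varepsilon$.

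(ii) *Minimizing the Hellinger distance.* For finite spaces, a backward recursion on the state maximizes $A:=\int\sqrt{f^n_\pi g^n}$ by a memoryless policy. The inequalities $1-A\le J\le\sqrt{2(1-A)}$ give only $\varepsilon^*_{\rm M}\le\sqrt{2\varepsilon^*}$.

(iii) *Matching marginals.* Suppose there is one state and the demonstrator always uses input $0$. A policy that first uses input $1$ with probability $\varepsilon$, and then repeats its first input, has $J=\varepsilon$. The memoryless policy with the same marginals has $J=1-(1-\varepsilon)^n$.

## 4 Technical Results

We first define the rounding and state two lemmas about it. We then combine them to prove Theorem 1.

In this section, $\mathbb P$ and $\mathbb E$ refer to a trajectory $\Delta_k=(U_k,X_k)$ drawn from the *example* pdf $g^n$, together with independent uniform variables $\xi_1,\dots,\xi_n$. Let
$$\mathcal F_k:=\sigma(\Delta_j,\xi_j:j\le k),\qquad\mathcal G_k:=\sigma(X_k,\Delta_{k+1},\dots,\Delta_n).$$
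The $\mathcal G_k$ decrease with $k$. By the Markov property,
$$\mathbb E[Z|\mathcal G_k]=\mathbb E[Z|X_k]\quad\text{for every integrable }\mathcal F_k\text{-measurable }Z.\tag{1}$$
For a pdf $p$ on $\mathcal U$, define the one-step likelihood ratio
$$r_k[p]:=\frac{f_k(X_k|U_k,X_{k-1})\,p(U_k)}{g_k(U_k,X_k|X_{k-1})}.$$
It is linear in $p$, and $\mathbb E[r_k[p]\,|\,\mathcal F_{k-1}]\le1$. For every policy,
$$J(\pi)=\mathbb E\Big(1-\prod_{k=1}^nr_k[\pi_k]\Big)_+.\tag{2}$$

**Definition 2.** A *certificate* consists of $\mathcal F_{k-1}$-measurable pdfs $\pi_k\in\mathcal P_k(X_{k-1})$ and $\mathcal F_k$-measurable variables $L_k\ge0$, with $L_0=1$ and
$$\mathbb E[L_k\,|\,\mathcal F_{k-1},\Delta_k]\le L_{k-1}\,r_k[\pi_k],\qquad k=1,\dots,n.\tag{3}$$
Its *value* is $\mathbb E(1-L_n)_+$.

By (2), a feasible policy $\pi$ gives a certificate of value $J(\pi)$, with $L_k=\prod_{j\le k}r_j[\pi_j]$. The extra freedom in (3) is used for discretization in Section 5.

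**Definition 3.** Given a certificate, draw three independent copies $(L^i_{k-1},\pi^i_k)$ from the conditional law of $(L_{k-1},\pi_k)$ given $X_{k-1}=x$. Rank them by $L^i_{k-1}$, breaking ties by the index, and let $I$ be the middle one. The *median rounding* is the memoryless policy
$$\bar\pi_k(u|x):=\frac{\mathbb E[L^I_{k-1}\,\pi^I_k(u)\,|\,X_{k-1}=x]}{\mathbb E[L^I_{k-1}\,|\,X_{k-1}=x]}.\tag{4}$$
Where the denominator vanishes, and on exceptional null sets of states, we use the policy in Assumption 1.

The pdf (4) is a mixture of elements of $\mathcal P_k(x)$, so $\bar\pi$ is feasible.

Let $F_k$ be the conditional cdf of $L_k$ given $X_k$, and put
$$\mu_k:=\mu(F_k),\qquad w_k:=w(F_k),\qquad\bar r_k:=r_k[\bar\pi_k(\cdot|X_{k-1})].$$
Both $\mu_k$ and $w_k$ are functions of $X_k$. The denominator in (4) is $\mu_{k-1}$, and $\mu_0=1$.

The first lemma shows that the ratios $\bar r_k$ nearly telescope. The error consists of a summable term and a martingale difference in *reversed* time.

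**Lemma 1.** Consider a certificate of value at most $\varepsilon$. There are integrable functions $\zeta_k$, $b_k\ge0$ and $e_k\ge0$ of $(X_{k-1},\Delta_k)$ such that:

**(R1)** $\mu_{k-1}\bar r_k\ge\mu_k+\zeta_k-e_k$;

**(R2)** $\mathbb E[\zeta_k|\mathcal G_k]=0$ and $\zeta_k^2\le36\,w_kb_k$;

**(R3)** $\sum_k\mathbb Eb_k\le2\varepsilon$ and $\sum_k\mathbb Ee_k\le6\varepsilon$.

*Proof.* See the appendix. $\square$

**Remark 3.** Errors arise when a transition changes the ranking of the three histories, and when different transitions merge into one state. Both are charged to increments of the Gini mean difference of $L_k$ given $X_k$. The mean terminal value of this quantity is $O(\varepsilon)$, which is why (R3) does not depend on $n$.

**Lemma 2.** For a certificate of value at most $\varepsilon$, we have $\mathbb Ew_k\le2\varepsilon$ for every $k$, and
$$\mathbb P\big(\max_kw_k>t\big)\le8\varepsilon/t\qquad\text{for all }t>0.$$

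*Proof.* See the appendix. $\square$

We can now answer Problem 1.

**Theorem 1.** Consider Problem 1 under Assumption 1. Then:

**(R1)** the median rounding of any certificate of value at most $\varepsilon$ satisfies $J(\bar\pi)\le460\,\psi_n(\varepsilon)$. In particular,
$$\varepsilon^*_{\rm M}\le460\,\psi_n(\varepsilon^*);$$

**(R2)** for every $n\ge1$ and $0<\varepsilon\le1/8$, there is an instance with
$$\varepsilon^*\le\varepsilon\qquad\text{and}\qquad\varepsilon^*_{\rm M}\ge\psi_n(\varepsilon)/17.$$
It has two states, three inputs, one equality constraint per step, and the same dynamics for both systems.

*Proof.* Part (R2) is proved in Section 6. For (R1), we may assume $\varepsilon>0$ by continuity, and $\varepsilon\le1/48$ because $J\le1$. Put $T:=\min\{n,\ln(e/\varepsilon)\}\ge1$. In Step 1 we discard a rare set of trajectories. In Step 2 we bound $J(\bar\pi)$ in terms of a reversed martingale, which we estimate in Step 3.

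**Step 1.** Let $\mathcal A:=\{\max_kw_k\le1/6\}$. Lemma 2 gives $\mathbb P(\mathcal A^c)\le48\varepsilon$. If $w_k\le1/6$, then $\mu_k\ge1/2$ by Property 1(ii). In that case put $z_k:=\zeta_k/\mu_k$ and $v_k:=w_k$. Otherwise put $z_k=v_k:=0$.

The variable $z_k$ is $\mathcal G_{k-1}$-measurable, while $\mu_k$ and $w_k$ are $\mathcal G_k$-measurable. Lemma 1 therefore gives
$$\mathbb E[z_k|\mathcal G_k]=0,\qquad z_k^2\le144\,v_kb_k\le24\,b_k.\tag{5}$$
Set $S:=\sum_kz_k$ and $V:=\sum_kz_k^2$. Then $\mathbb EV\le48\varepsilon$.

**Step 2.** On $\mathcal A$, Lemma 1 and $\bar r_k\ge0$ give $\mu_{k-1}\bar r_k\ge\mu_k(1+z_k-2e_k)_+$. Multiplying over $k$,
$$\prod_k\bar r_k\ge\mu_n\prod_k(1+z_k-2e_k)_+.$$
Suppose also that $V\le1/4$, so that $|z_k|\le1/2$ for all $k$. Then $(1+z_k-2e_k)_+\ge(1+z_k)(1-4e_k)_+$ and $\ln(1+z_k)\ge z_k-z_k^2$. Hence
$$\prod_k\bar r_k\ge\mu_n\exp(S-V)\prod_k(1-4e_k)_+.$$
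Nonnegative numbers satisfy $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$. We deduce
$$\Big(1-\prod_k\bar r_k\Big)_+\le(1-\mu_n)_++|S|+4V+4\sum_ke_k+\mathbf 1_{\mathcal A^c}.$$
This also holds outside $\mathcal A$ and when $V>1/4$, since the right-hand side is then at least $1$.

Property 1(ii) gives $\mathbb E(1-\mu_n)_+\le3\varepsilon$. Taking expectations and using (2),
$$J(\bar\pi)\le(3+192+24+48)\,\varepsilon+\mathbb E|S|=267\,\varepsilon+\mathbb E|S|.\tag{6}$$

**Step 3.** Let $W_k:=\max_{j\ge k}v_j$. It is $\mathcal G_k$-measurable and nonincreasing in $k$. Lemma 2 gives both $\mathbb EW_1\le2n\varepsilon$ and
$$\mathbb EW_1\le\int_0^{1/6}\min\{1,8\varepsilon/t\}\,dt\le8\varepsilon\ln(e/\varepsilon).$$
Thus $\mathbb EW_1\le8\varepsilon T$.

Define $M_k:=\sum_{j\ge k}z_j/\sqrt{W_j}$, with $0/0:=0$. By (5), $M_n,\dots,M_1$ is a martingale with respect to $\mathcal G_{n-1},\dots,\mathcal G_0$, and
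$$\mathbb EM_1^2\le144\sum_k\mathbb Eb_k\le288\,\varepsilon.$$
Doob's inequality gives $\mathbb E\max_kM_k^2\le1152\,\varepsilon$. Summation by parts yields
$$S=\sqrt{W_1}\,M_1-\sum_{k=2}^n\big(\sqrt{W_{k-1}}-\sqrt{W_k}\big)M_k,$$
so $|S|\le2\sqrt{W_1}\max_k|M_k|$. By the Cauchy-Schwarz inequality,
$$\mathbb E|S|\le2\sqrt{8\varepsilon T\cdot1152\,\varepsilon}=192\,\varepsilon\sqrt T.$$
Together with (6), this gives $J(\bar\pi)\le460\,\varepsilon\sqrt T$. Applying this bound to feasible policies with cost approaching $\varepsilon^*$ completes the proof of (R1). $\square$

**Remark 4.** Combining forward and reversed martingales is in the spirit of Lyons and Zheng (1988). Weighting by a running maximum, as in Step 3, is a classical device for martingale inequalities (Garsia, 1973). The new ingredients are the rounding (4) and the accounting in Lemma 1. We have not optimized the constants.

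Since the bound is uniform in $n$, the dependence of the policy on time can also be removed in episodic tasks.

**Corollary 1.** Let $\mathcal X$ and $\mathcal U$ be finite, and let $f_k$, $g_k$ and $\mathcal P_k$ be independent of $k$. Suppose that trajectories end at a terminal state, which the examples reach almost surely. If a feasible policy has a trajectory law within total variation distance $\varepsilon\in(0,1]$ of the examples, then a feasible *stationary* policy $\bar\pi(u|x)$ is within $920\,\varepsilon\sqrt{\ln(e/\varepsilon)}$.

*Proof.* See the appendix. $\square$

## 5 An algorithm from Theorem 1

Let $\mathcal X$ and $\mathcal U$ be finite. We compute a nearly optimal certificate by a backward recursion and round it in a forward pass. The recursion enlarges the state, as in Bäuerle and Rieder (2014), by a discretized likelihood ratio (compare Feng et al., 2024). This extra variable is used only offline.

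Fix $\eta\in(0,1]$. Let $h:=1/\lceil2n/\eta\rceil$, $R:=\lceil2/\eta\rceil$ and $\mathcal L:=\{0,h,2h,\dots,R\}$. To *quantize* $\ell\ge0$ means to move $\min\{\ell,R\}$ at random to one of its neighboring grid points, preserving its mean. Functions on $\mathcal L$ are extended linearly between grid points, and as constants beyond $R$.

> **Algorithm 1**
>
> **Inputs:** $f_k$, $g_k$, the sets $\mathcal P_k(x)$ and $\eta$.
>
> **Output:** a feasible memoryless policy $\bar\pi$.
>
> **Initialize** $V_n(x,\ell)\leftarrow(1-\ell)_+$.
>
> **For** $k=n$ to $1$, and all $x\in\mathcal X$, $\ell\in\mathcal L$, compute
> $$V_{k-1}(x,\ell)\leftarrow\min_{p\in\mathcal P_k(x)}\sum_{(u,x'):\,g_k(u,x'|x)>0}g_k(u,x'|x)\,V_k\Big(x',\frac{\ell\,f_k(x'|u,x)\,p(u)}{g_k(u,x'|x)}\Big)$$
> and store a minimizer $\pi_k(\cdot|x,\ell)$.
>
> **For** $k=1$ to $n$, starting from $(X_0,L_0)=(x_0,1)$:
>
> 1. For each $x$ of positive probability, let $F$ be the cdf of $L_{k-1}$ given $X_{k-1}=x$. Set $\omega(\ell)\leftarrow\ell\,[\Phi(F(\ell))-\Phi(F(\ell-h))]$.
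> 2. Set $\bar\pi_k(\cdot|x)\leftarrow\sum_\ell\omega(\ell)\pi_k(\cdot|x,\ell)\big/\sum_\ell\omega(\ell)$. Where this is undefined, use any element of $\mathcal P_k(x)$.
> 3. Compute the law of $(X_k,L_k)$, where $\Delta_k$ follows $g_k$ and $L_k$ is the quantization of $L_{k-1}\,r_k[\pi_k(\cdot|X_{k-1},L_{k-1})]$.

When the pdfs are unknown but the constraints are known, we use the following data.

**Assumption 2.** We observe $N$ independent trajectories from $g^n$. For each trajectory and each $k$, we also observe one independent sample from $f_k(\cdot|u_k,x_{k-1})$ at the recorded pair $(u_k,x_{k-1})$.

Each conditional distribution is estimated by the add-one rule: a symbol seen $c$ times in $m$ observations on $d$ symbols receives probability $(c+1)/(m+d)$. We denote the estimates by $\hat f_k$ and $\hat g_k$.

**Theorem 2.** Let $\mathcal X$ and $\mathcal U$ be finite and let Assumption 1 hold. Then:

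**(R1)** Algorithm 1 returns a feasible memoryless policy with $J(\bar\pi)\le460\,\psi_n(\varepsilon^*+\eta)$. It solves $O(n^2|\mathcal X|/\eta^2)$ linear programs. Their dimensions, and the number of other arithmetic operations, are polynomial in $n$, $|\mathcal X|$, $|\mathcal U|$, $1/\eta$ and the number of constraints;

**(R2)** under Assumption 2, the algorithm applied to $\hat f_k,\hat g_k$ returns a feasible memoryless policy $\hat\pi$ whose true cost, averaged over the data, satisfies
$$\mathbb E_{\rm data}\,J(\hat\pi)\le1844\;\psi_n\Big(\varepsilon^*+\eta+\sqrt{n|\mathcal X|^2|\mathcal U|/N}\Big).$$

*Proof.* See the appendix. $\square$

**Remark 5.** Part (R2) addresses the question of data informativity raised by Gagliardi and Russo (2022). It needs no lower bound on the probability of visiting any state or input. The system is probed only where the examples went, yet $\varepsilon^*$ is the optimum over all feasible policies for the true system.

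## 6 Example: the bound is sharp

We now prove (R2) of Theorem 1. In the example, a constraint forces a small error at each step. A policy with memory can postpone these errors so that they partly cancel, while a memoryless policy pays for each one.

**Set-up.** Given $n$ and $\varepsilon\le1/8$, put
$$m_0:=\Big\lfloor\frac{\log_2(1/\varepsilon)-1}{2}\Big\rfloor\ge1,\qquad m:=\min\{n,m_0\},\qquad a:=\frac{\varepsilon}{\sqrt m}.$$
Since $\sqrt m\le2^{m-1}$,
$$2^{m+1}ma\le4^m\varepsilon\le\tfrac12.\tag{7}$$
Let $\theta_k:=2^ka$ for $k\le m$ and $\theta_k:=0$ for $k>m$. Then $\theta_k\le1/4$.

Take $\mathcal X=\{0,1\}$, $\mathcal U=\{-1,0,1\}$ and $x_0=1$. Both systems obey $x_k=x_{k-1}u_k^2$. In state $1$ the demonstrator uses input $0$ with probability $1/2$ and each of $\pm1$ with probability $1/4$. In state $0$ it uses input $0$.

The constraint relates the first two moments of the input: $\sum_u(u-\theta_ku^2)p(u)=0$. Equivalently, $p(\pm1)=c(1\pm\theta_k)/2$ for some $c\in[0,1]$. The demonstrator satisfies this in state $0$ and at all steps $k>m$.

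**A policy with memory.** Copy the demonstrator in state $0$ and after step $m$. Otherwise, with $L_{k-1}$ the likelihood ratio of the history so far, use the feasible pdf with $p(0)=1/(2L_{k-1})$. Then $L_k=1$ if $U_k=0$, and
$$L_k=(2L_{k-1}-1)(1+\theta_kU_k)\qquad\text{if }U_k=\pm1.$$
While the state remains $1$, the variable $Z_k:=2^{-k}(L_k-1)$ therefore satisfies
$$Z_k=Z_{k-1}+a\,(2L_{k-1}-1)\,U_k,\qquad Z_0=0.$$
By induction and (7), $|Z_k|\le2ka$ and $L_k\in[1/2,3/2]$. In particular, the policy is well defined.

Under $g^n$, the event $\{X_m=1\}$ has probability $2^{-m}$, and $L_n=1$ outside it. Given this event, $U_1,\dots,U_m$ are independent uniform signs, so $Z_k$ is a martingale with increments bounded by $2a$. Here $f^n_\pi$ is absolutely continuous with respect to $g^n$, and hence
$$\varepsilon^*\le\tfrac12\,\mathbb E|L_n-1|=\tfrac12\,\mathbb E\big[|Z_m|\,\big|\,X_m=1\big]\le a\sqrt m=\varepsilon.$$

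**Memoryless policies.** For $1\le k\le m$ and $s\in\{\pm1\}^k$, let $A_{k,s}$ be the event that $(U_1,\dots,U_k)=s$ and, if $k<m$, that $U_{k+1}=0$. These events are disjoint. Each has probability at least $4^{-k}/2$ under $g^n$.

Fix a feasible memoryless policy. The ratio of the closed loop probability of $A_{k,s}$ to its probability under $g^n$ has the form
$$\gamma_k\prod_{j\le k}(1+\theta_js_j),$$
where $\gamma_k\ge0$ does not depend on $s$. Pair the sequences that differ only in $s_k$. The two ratios in a pair are $y(1\pm\theta_k)$ for some $y\ge0$, and
$$|y(1+\theta_k)-1|+|y(1-\theta_k)-1|\ge2\max\{y\theta_k,|y-1|\}\ge\theta_k.$$
There are $2^{k-1}$ pairs, so
$$J(\pi)\ge\frac12\sum_{k=1}^m2^{k-1}\cdot\frac{4^{-k}}2\cdot\theta_k=\frac{ma}8=\frac{\varepsilon\sqrt m}8.$$
Finally, $\ln(e/\varepsilon)\le1+(2m_0+3)\ln2\le4.5\,m_0$. Thus $\psi_n(\varepsilon)\le\varepsilon\sqrt{4.5\,m}$, and $\varepsilon^*_{\rm M}\ge\psi_n(\varepsilon)/17$. $\square$

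## 7 Conclusions

We studied control from Markovian examples, under linear constraints on the policy, with the total variation distance as cost. When policies with memory can achieve an error $\varepsilon\le1/8$, the worst-case error of the best memoryless policy is of order $\varepsilon\sqrt{\min\{n,\ln(e/\varepsilon)\}}$. State feedback therefore remains nearly optimal over arbitrarily long horizons, even without a chain rule. For finite spaces, the policy can be computed from example trajectories and one-step experiments. We have not determined the best constants or the optimal dependence of the sample size on $|\mathcal X|$ and $|\mathcal U|$. Efficient computation on continuous spaces also remains open.

## A Appendix: proofs of the technical results

### A.1 Proof of Lemma 1

Let $\bar F_k$ be the conditional cdf of $L_k$ given $(X_{k-1},\Delta_k)$. By (3), $L_k$ is a nonnegative supermartingale. Put $s_k:=\mathbb EL_{k-1}-\mathbb EL_k\ge0$ and
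$$\alpha_k:=\mathbb E\Gamma(\bar F_k)-\mathbb E\Gamma(F_{k-1})+s_k,\qquad\beta_k:=\mathbb E\Gamma(F_k)-\mathbb E\Gamma(\bar F_k).$$
All these terms are finite because $\mathbb EL_k\le1$. Since $\Gamma(F_0)=0$,
$$\sum_k(\alpha_k+\beta_k)=\mathbb E\Gamma(F_n)+1-\mathbb EL_n\le\mathbb E|L_n-1|+\mathbb E(1-L_n)=2\,\mathbb E(1-L_n)_+\le2\varepsilon.\tag{8}$$
In Step 1 we pass from $F_{k-1}$ to $\bar F_k$. In Step 2 we bound the resulting error by $3\alpha_k$. In Step 3 we pass from $\bar F_k$ to $F_k$.

**Step 1.** Conditionally on $(X_{k-1},\Delta_k)$, draw three independent copies $(L^i_{k-1},\pi^i_k,L^i_k)$ of $(L_{k-1},\pi_k,L_k)$. Let $\mathcal H$ be generated by $X_{k-1}$ and the three pairs $(L^i_{k-1},\pi^i_k)$.

Given $X_{k-1}$, the variable $\Delta_k$ is independent of $\mathcal F_{k-1}$. Hence the three pairs are distributed as in Definition 3, and they are independent of $\Delta_k$ given $X_{k-1}$. By (3),
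$$\mathbb E[L^i_k\,|\,\mathcal H,\Delta_k]\le L^i_{k-1}\,r_k[\pi^i_k].\tag{9}$$
The middle index $I$ is $\mathcal H$-measurable. Using (9), (4) and the linearity of $r_k$,
$$\mathbb E[L^I_k\,|\,X_{k-1},\Delta_k]\le\mu_{k-1}\bar r_k.$$

Let $K$ be the lowest index in the ranking at time $k-1$. The median of three numbers is at most the maximum of any two of them. Thus
$${\rm med}(L^1_k,L^2_k,L^3_k)\le L^I_k+(L^K_k-L^I_k)_+.$$
With $d_k:=\mathbb E[(L^K_k-L^I_k)_+\,|\,X_{k-1},\Delta_k]$, we obtain
$$\mu_{k-1}\bar r_k\ge\mu(\bar F_k)-d_k.\tag{10}$$

**Step 2.** Put $\lambda^i:=L^i_{k-1}-\mathbb E[L^i_k|\mathcal H]$. Averaging (9) over $\Delta_k$ shows that $\lambda^i\ge0$. For each fixed index, $\mathbb E\lambda^i=s_k$.

Fix one of the three unordered pairs of indices. Name its elements $i$ and $j$ so that $i$ is ranked below $j$ at time $k-1$. This naming is $\mathcal H$-measurable, so
$$\mathbb E(L^j_k-L^i_k)=\mathbb E|L^j_{k-1}-L^i_{k-1}|+\mathbb E(\lambda^i-\lambda^j)\ge2\,\mathbb E\Gamma(F_{k-1})-2s_k.$$
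We also have $\mathbb E|L^j_k-L^i_k|=2\,\mathbb E\Gamma(\bar F_k)$. The identity $2(-y)_+=|y|-y$ then gives
$$\mathbb E(L^i_k-L^j_k)_+\le\alpha_k.$$
In particular, $\alpha_k\ge0$. The variable $(L^K_k-L^I_k)_+$ is at most the sum of these positive parts over the three pairs. Therefore $\mathbb Ed_k\le3\alpha_k$.

**Step 3.** Define
$$\zeta_k:=-6\int_0^\infty F_k(1-F_k)(\bar F_k-F_k)\,dt,\qquad b_k:=\int_0^\infty(\bar F_k-F_k)^2\,dt.$$
The variable $\zeta_k$ is integrable because $|\zeta_k|\le6\Gamma(F_k)$. On $[0,1]$ we have $\Phi'(v)=6v(1-v)$ and $|\Phi''|\le6$. Taylor's formula gives
$$\mu(\bar F_k)\ge\mu_k+\zeta_k-3b_k.$$
Together with (10), this proves (R1) with $e_k:=d_k+3b_k$.

By (1) and the tower property, $\mathbb E[\bar F_k(t)|\mathcal G_k]=F_k(t)$. Fubini's theorem gives $\mathbb E[\zeta_k|\mathcal G_k]=0$. The Cauchy-Schwarz inequality and Property 1(i) give $\zeta_k^2\le36w_kb_k$. This proves (R2).

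The same conditional mean identity gives, for each $t$,
$$\mathbb E(\bar F_k-F_k)^2=\mathbb E[F_k(1-F_k)]-\mathbb E[\bar F_k(1-\bar F_k)].$$
Integrating in $t$ yields $\mathbb Eb_k=\beta_k$. Hence $\mathbb Ee_k\le3(\alpha_k+\beta_k)$, and (R3) follows from (8) and $\alpha_k\ge0$. $\square$

### A.2 Proof of Lemma 2

Since $L_k$ is a supermartingale, $(1-L_k)_+$ is a submartingale. For every stopping time $\tau\le n$,
$$\mathbb E|L_\tau-1|=2\,\mathbb E(1-L_\tau)_++\mathbb EL_\tau-1\le2\varepsilon.$$
Taking $\tau=k$ and using Property 1(iii) gives $\mathbb Ew_k\le2\varepsilon$.

Let $Z:=\max_k\sqrt{|L_k-1|}$. Stopping when $|L_k-1|$ first exceeds $y^2$ gives $\mathbb P(Z>y)\le2\varepsilon/y^2$. For any event $B$, it follows that
$$\mathbb E[Z\mathbf 1_B]\le\int_0^\infty\min\{\mathbb P(B),2\varepsilon/y^2\}\,dy=2\sqrt{2\varepsilon\,\mathbb P(B)}.$$

The variables $Y_k:=\mathbb E[Z|\mathcal G_k]$ form a martingale in reversed time. By (1) and Property 1(iii),
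$$Y_k\ge\mathbb E\big[\sqrt{|L_k-1|}\,\big|\,X_k\big]\ge\sqrt{w_k}.$$
For $B:=\{\max_kY_k>\sqrt t\}$, Doob's inequality gives
$$\sqrt t\,\mathbb P(B)\le\mathbb E[Z\mathbf 1_B]\le2\sqrt{2\varepsilon\,\mathbb P(B)}.$$
Thus $\mathbb P(\max_kw_k>t)\le\mathbb P(B)\le8\varepsilon/t$. $\square$

### A.3 Proof of Corollary 1

Make the terminal state absorbing in both systems, with one forced input. For the given policy, put $L_0:=1$ and $L_j:=\min\{2,L_{j-1}r_j[\pi_j]\}$. This equals the likelihood ratio until the ratio first exceeds $2$. The closed loop probability that this ever happens is at least twice the example probability, so the latter is at most $\varepsilon$. Hence $\mathbb E(1-L_j)_+\le2\varepsilon$ for all $j$.

Fix integers $N>m$. Consider a problem of horizon $N+m$ with an extra waiting state, in which the input is forced. Both systems start there and enter $x_0$ at a time $s$ that is uniform on $\{1,\dots,N\}$. Shifting $(\pi_j,L_j)$ by $s$ gives a certificate of value at most $2\varepsilon$. By Theorem 1, its rounding $(\bar\pi_k)$ has cost at most $460\,\psi_\infty(2\varepsilon)\le920\,\psi_\infty(\varepsilon)$. We take the default policy in Definition 3 to be stationary.

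For a nonterminal $x\in\mathcal X$ and $k\le N$, the conditional law that defines $\bar\pi_{k+1}(\cdot|x)$ is proportional to
$$\sum_{j=0}^{k-1}\mathbb P\big(X_j=x,\ (L_j,\pi_{j+1})\in\cdot\,\big),$$
where the probabilities refer to the unshifted process. This measure does not depend on $N$. It converges in total variation as $k\to\infty$, because a finite absorbing chain has $\sum_j\mathbb P(X_j=x)<\infty$. Since $L_j\le2$, formula (4) converges to some $\bar\pi(\cdot|x)$, which is feasible because the constraint set is closed. If the limiting measure or the limiting denominator is zero, then the default is used for every $k$, and convergence is immediate.

The entry time is observed and has the same law in both systems. The cost of the rounding is therefore at least
$$\frac1N\sum_{s=1}^{N-m}J_m(\bar\pi_{s+1},\dots,\bar\pi_{s+m}),$$
where $J_m$ is the cost over the first $m$ steps from $x_0$. The function $J_m$ is continuous, so letting $N\to\infty$ gives $J_m(\bar\pi,\dots,\bar\pi)\le920\,\psi_\infty(\varepsilon)$. The distance between the full trajectory laws is the supremum of these costs over $m$. $\square$

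### A.4 Proof of Theorem 2

Step 1 proves (R1). Step 2 bounds the effect of model errors, and Step 3 applies this bound to the estimates.

**Step 1.** Each $V_k(x,\cdot)$ is convex and nonincreasing, by backward induction. Monotonicity is clear. For convexity, let $\ell=t\ell_1+(1-t)\ell_2>0$, and let $p_1,p_2$ be minimizers at $\ell_1,\ell_2$. Testing the minimum at $\ell$ with the feasible pdf $(t\ell_1p_1+(1-t)\ell_2p_2)/\ell$ gives the required inequality. Interpolation and constant extension preserve both properties. Each minimization thus has a convex piecewise linear objective on a polytope, and is a linear program. The operation count follows from $|\mathcal L|=O(n/\eta^2)$.

The process in the forward pass is a certificate of value $V_0(x_0,1)$. Since the median of three copies has cdf $\Phi(F)$, the output is its median rounding. By Theorem 1, it remains to show that $V_0(x_0,1)\le\varepsilon^*+\eta$.

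By dynamic programming, $V_0(x_0,1)$ is at most the value of the quantized process driven by any feasible policy $\pi$. Let $L'_k$ be the exact likelihood ratio of $\pi$. Let $L''_k$ be its version quantized on the unbounded grid $\{0,h,2h,\dots\}$. Since $\mathbb E[r_k[\pi_k]|\mathcal F_{k-1}]\le1$,
$$\mathbb E|L''_k-L'_k|\le\mathbb E|L''_{k-1}-L'_{k-1}|+h.$$
Moreover, $L''_k$ is a nonnegative supermartingale, so it reaches $R$ with probability at most $1/R$. Until then, it can be coupled to coincide with the process on $\mathcal L$. Therefore
$$V_0(x_0,1)\le J(\pi)+nh+1/R\le J(\pi)+\eta.$$
Taking the infimum over $\pi$ proves (R1).

**Step 2.** Fix the data and put
$$\delta^2:=\sum_k\mathbb E_{g^n}\,\mathcal D_{\rm KL}\big(f_k(\cdot|U_k,X_{k-1})\,\big\|\,\hat f_k(\cdot|U_k,X_{k-1})\big).$$
For any policy, let $P$ and $\hat P$ be its closed loop laws under $f_k$ and $\hat f_k$. Let $Q$ be the example law. We claim that
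$$\mathcal D_{\rm TV}(P,Q)\le2\,\mathcal D_{\rm TV}(\hat P,Q)+2\delta,\qquad\mathcal D_{\rm TV}(\hat P,Q)\le2\,\mathcal D_{\rm TV}(P,Q)+\delta.\tag{11}$$

Stop the trajectory at the first prefix $(\Delta^{k-1},u_k)$ whose $P$-probability exceeds twice its $Q$-probability. Let $B$ be the event that this happens, and let $d$ denote the total variation distance between stopped laws. Every transition made before stopping follows a prefix whose $P$-probability is at most twice its $Q$-probability. By the chain rule, the KL divergence of the stopped $P$ from the stopped $\hat P$ is at most $2\delta^2$. Pinsker's inequality gives $d(P,\hat P)\le\delta$.

Since $P(B)\ge2Q(B)$, we have $Q(B)\le P(B)-Q(B)\le d(P,Q)$. For any law $P'$, splitting the sum $\sum(Q-P')_+$ over $B$ and its complement gives
$$\mathcal D_{\rm TV}(P',Q)\le d(P',Q)+Q(B)\le d(P',Q)+d(P,Q).$$
Take $P'=P$ and then $P'=\hat P$. The triangle inequality and $d\le\mathcal D_{\rm TV}$ yield (11).

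**Step 3.** A binomial variable $C$ with parameters $(m,p)$ satisfies $p\,\mathbb E[1/(C+1)]\le1/(m+1)$. Since $\mathcal D_{\rm KL}(p\|\hat p)\le\sum_ip_i^2/\hat p_i-1$, this gives the standard bound
$$\mathbb E\,\mathcal D_{\rm KL}(p\|\hat p)\le\frac{d_0-1}{m+1}$$
for the add-one estimate from $m$ samples on $d_0$ symbols.

At each step, the number of visits to a given state, or to a given state-input pair, is itself binomial. Put $\rho:=\sqrt{n|\mathcal X|^2|\mathcal U|/N}$. Applying the binomial inequality again and summing gives
$$\mathbb E_{\rm data}\,\delta^2\le\rho^2,\qquad\mathbb E_{\rm data}\,\mathcal D_{\rm KL}(g^n\|\hat g^n)\le\rho^2.$$
Hence $\delta$ and $\delta':=\mathcal D_{\rm TV}(g^n,\hat g^n)$ both have mean at most $\rho$.

By the second inequality in (11), the optimum of the estimated problem is at most $2\varepsilon^*+\delta+\delta'$. Part (R1) and the first inequality in (11) then give
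$$J(\hat\pi)\le920\,\psi_n(2\varepsilon^*+\delta+\delta'+\eta)+2\delta+2\delta'.$$
By monotonicity and concavity of $\psi_n$,
$$\mathbb E_{\rm data}\,J(\hat\pi)\le1840\,\psi_n(\varepsilon^*+\eta+\rho)+4\rho.$$
If $\rho\le1$, then $\rho\le\psi_n(\varepsilon^*+\eta+\rho)$ and (R2) follows. If $\rho>1$, it follows from $J\le1$. $\square$

## References

Avital, A., Kontorovich, A., Vershynin, R., Zou, G., 2026. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.

Bäuerle, N., Rieder, U., 2014. More risk-sensitive Markov decision processes. Mathematics of Operations Research 39 (1), 105–120.

Bhattacharyya, A., Gayen, S., Meel, K. S., Myrisiotis, D., Pavan, A., Vinodchandran, N. V., 2023. On approximating total variation distance. In: Proc. IJCAI, pp. 3479–3487.

Derman, C., Strauch, R. E., 1966. A note on memoryless rules for controlling sequential control processes. Annals of Mathematical Statistics 37 (1), 276–278.

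Feng, W., Liu, L., Liu, T., 2024. On deterministically approximating total variation distance. In: Proc. ACM-SIAM Symposium on Discrete Algorithms, pp. 1766–1791.

Foster, D. J., Block, A., Misra, D., 2024. Is behavior cloning all you need? Understanding horizon in imitation learning. In: Advances in Neural Information Processing Systems 37.

Gagliardi, D., Russo, G., 2022. On a probabilistic approach to synthesize control policies from example datasets. Automatica 137, 110121.

Garsia, A. M., 1973. Martingale Inequalities: Seminar Notes on Recent Progress. W. A. Benjamin.

Kárný, M., 1996. Towards fully probabilistic control design. Automatica 32 (12), 1719–1722.

Kataoka, S., Teranishi, K., Fujisaki, Y., 2026. Equivalence between continuous-time risk-sensitive control and Rényi divergence minimization. arXiv:2609.07045.

Kiefer, S., Tang, Q., 2020. Comparing labelled Markov decision processes. In: Proc. FSTTCS. arXiv:2009.11643.

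Kungurtsev, V., Russo, G., 2026. Towards Tsallis fully probabilistic design. arXiv:2602.23892.

Lyons, T. J., Zheng, W., 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 249–271.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., Foster, D. J., 2025. Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. In: Proc. Conference on Learning Theory.

Todorov, E., 2009. Efficient computation of optimal actions. Proceedings of the National Academy of Sciences 106 (28), 11478–11483.
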